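# Existence of Optimal Team Policies for Singular Observation Laws under a Conditional Maximal Correlation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** General existence theorems for nonconvex stochastic teams require the law of the observations to be dominated by a product measure, possibly after conditioning on common information. This typically fails when the agents hold infinite records of dependent measurements. We replace the product measure by any law that has a trivial tail, has densities for its finite segments, and has certain conditional maximal correlations bounded away from one. An optimal deterministic policy then exists for every nonnegative cost that is lower semi-continuous in the actions and admits a tight minimizing sequence. The condition assumes neither Gaussian nor independent measurements. It covers hidden Markov sources with transition densities bounded above and below, and log-concave laws with uniform two-sided Hessian bounds. Conversely, two agents with stationary ergodic observations have optimal policies for all such costs on compact action spaces only if their maximal correlation, given the common information, is less than one. For two agents we obtain necessary and sufficient conditions when the observations are jointly Gaussian, or i.i.d. with a one-letter density. The existence theorem extends to dynamic teams that admit a suitable static reduction.

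## I. Introduction

In a team, as formulated by Marschak [2] and Radner [3], several agents minimize one expected cost on the basis of different information. For convex costs, existence of an optimal policy can be proved without restricting the information structure [14]. For nonconvex costs the information structure matters.

Gupta, Yüksel, Başar and Langbort [5] and Yüksel and Saldi [6] proved existence through compactness of strategic measures. Saldi [1] introduced a $w^*$-topology on the policies themselves. His main theorem covers static teams with locally compact spaces, a lower semi-continuous cost, a tightness condition, and conditionally independent channels that are dominated and continuous in total variation. Yüksel [7] showed that continuity of the cost in the actions is enough when the team reduces to one with independent measurements. Einy and Haimanko [13] treat semi-continuous potentials, common information is added in [9], [10], and [8] is a survey. The general results in this line all rest on domination by a product measure, the condition of Milgrom and Weber [11] and Balder [12]. Without it, sets of strategic measures need not be closed [6], [15].

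Domination fails in simple models. Let $s^1,s^2,\dots$ be a stationary symmetric binary Markov chain with positive transition probabilities. Let each of two agents observe the whole chain through its own binary symmetric channel, with crossover probability in $(0,1/2)$. By the ergodic theorem, the joint law of the two records is singular with respect to the product of its marginals. The method of [1] fails as well. The policies "play the $n$th measurement" converge in the $w^*$-topology to independent coin tosses, while their probability of disagreement stays at a constant below $1/2$. So the expected cost is not lower semi-continuous.

In this paper we prove existence for a class of laws, called *loosely coupled*, that includes this example.

1. Theorem 3 is the main result. A static team has an optimal deterministic policy if the cost is lower semi-continuous in the actions, some minimizing sequence is tight, and the law of the observations given the common information is dominated by a loosely coupled law. Product measures are loosely coupled, so this contains the main theorem of [1].
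2. Theorem 1 verifies the condition for four classes of laws. For discrete measurements, a uniform bound below one on the conditional maximal correlations between finite sets of measurements is enough.
3. Theorems 4–6 are converses. They give a necessary condition for every stationary ergodic two-agent source. They also characterize existence for two agents with Gaussian observations, or with i.i.d. observations having a one-letter density.

The proof shows that the correlation lost in a $w^*$-limit can be restored by common randomness, taken from the remote tails of the records. A team gains nothing from common randomness, so the infimum is attained.

Splitting a function into a part that depends on few coordinates and a part that acts as shared noise is familiar for i.i.d. sources, in non-interactive simulation [16], [17] and in Tsirelson's work [18]. Those arguments use orthogonal expansions on product spaces. We use instead two energy increment arguments in the style of [19], joined by a maximal correlation bound. The first converse borrows from ergodic theory the link between closedness of coboundaries and almost invariant sets [20].

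Section II gives the model. Section III proves existence for static teams, and Section IV proves the converses. Section V treats dynamic teams, Section VI treats a relay channel with side information, and Section VII concludes.

### A. Notation and Conventions

A Borel space is a Borel subset of a Polish space, and $\mathcal P(\mathsf E)$ is the set of probability measures on $\mathsf E$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $L^2(v)$ for the square-integrable functions of a random element $v$. "Dominated by" means absolutely continuous with respect to.

The observation of Agent $i$ is a *record* $y_i=(y_i^1,y_i^2,\dots)$ of *measurements*, each with values in a Borel space. Finite records are padded with constants, so any observation is a record with one measurement. We write $y_i^{\le m}=(y_i^k)_{k\le m}$ and $y_i^{>m}=(y_i^k)_{k>m}$. The same superscripts apply to $\mathbf y=(y_1,\dots,y_N)$ and to $y_{-i}=(y_j)_{1\le j\le N,\,j\ne i}$.

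## II. Intrinsic Model for Sequential Teams

The state $x$, the common observation $y_0$, the records $y_i$ and the actions $u_i$ take values in Borel spaces $\mathsf X,\mathsf Y_0,\mathsf Y_i,\mathsf U_i$. Put $\mathsf Y=\prod_{i=1}^N\mathsf Y_i$ and $\mathsf U=\prod_{i=1}^N\mathsf U_i$. The law of $(x,y_0)$ is given, and for $i=1,\dots,N$,
$$y_i\sim W_i(\,\cdot\mid x,y_0,\mathbf y_{<i},\mathbf u_{<i}),\qquad u_i=\gamma_i(y_0,y_i),$$
where $W_i$ is a stochastic kernel and $\gamma_i$ is Borel. The team is *static* if no $W_i$ depends on the actions. It is then described by an arbitrary joint law $\mathbb P$ of $(x,y_0,\mathbf y)$.

For a Borel cost $c$ with values in $[0,\infty]$, let
$$J(\gamma)=E[c(x,y_0,\mathbf y,\mathbf u)],\qquad J^*=\inf_\gamma J(\gamma).$$
A policy is *optimal* if it attains $J^*$. In a *randomized* policy each $\gamma_i$ is a stochastic kernel. A kernel can be realized as a Borel function of its argument and an independent uniform variable. By Fubini's theorem, neither private nor common randomization lowers $J^*$.

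### A. Auxiliary Results

**Definition 1.** The *conditional maximal correlation* $\varrho(v;w\mid s)$ is the supremum of $E[FG]$ over $F\in L^2(v,s)$ and $G\in L^2(w,s)$ of norm at most one with $E[F|s]=E[G|s]=0$.

For $\rho<1$, the bound $\varrho(v;w\mid s)\le\rho$ is equivalent to
$$E\operatorname{Var}(F\mid s)\le(1-\rho^2)^{-1}E\operatorname{Var}(F\mid w,s)\qquad\text{for all }F\in L^2(v,s).\tag{1}$$
It holds if $\varrho(v;w)\le\rho$ under almost every conditional law given $s$. Also, if
$$\operatorname{Var}E[g|v]\le C\,E\operatorname{Var}(g\mid v)\qquad\text{for all bounded }g=g(w),\tag{2}$$
then $\varrho(v;w)^2\le C/(1+C)$.

A law dominated by a product of $\sigma$-finite measures is dominated by the product of its own marginals, since its density vanishes wherever a marginal density does. We use this without comment, together with four known results.

**Proposition 1** ([21]). If the pairs $(v_k,w_k)$, $k\le n$, are independent, then $\varrho((v_k)_k;(w_k)_k)=\max_k\varrho(v_k;w_k)$.

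**Proposition 2** ([22]). Under a probability density $e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and $\nabla^2V\ge\alpha I>0$, every square-integrable $C^1$ function satisfies $\operatorname{Var}F\le\alpha^{-1}E|\nabla F|^2$.

**Proposition 3** ([23, Props. 7.47, 7.50]). Let $j\ge0$ be a Borel function on a product of two Borel spaces, and let $j^*(w)=\inf_\theta j(w,\theta)$. Then $j^*$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable $\theta(\cdot)$ with $j(w,\theta(w))\le j^*(w)+\varepsilon$ for all $w$, and with $j(w,\theta(w))=j^*(w)$ wherever the infimum is attained.

**Proposition 4** ([24, Thm. 1.2.6]). A continuous homomorphism of a Polish group onto a Polish group is open.

## III. Existence of Optimal Policies for Static Teams

**Definition 2.** A law $Q\in\mathcal P(\mathsf Y)$ is *loosely coupled* if the following hold.

- **(L1)** Every event in $\bigcap_M\sigma(\mathbf y^{>M})$ has probability $0$ or $1$.
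- **(L2)** For every $m$, $Q$ is dominated by the product of the laws of $y_1^{\le m},\dots,y_N^{\le m}$ and $\mathbf y^{>m}$.
- **(L3)** There is $\rho<1$ such that $\varrho\big(y_i;y_{-i}\mid y_i^{>M},y_{-i}^{\le l}\big)\le\rho$ for all $i$ and all $0\le l<M$.

Condition (L2) is automatic when each measurement takes countably many values. None of the three conditions can be omitted from the existence theorem (Remark 2).

**Assumption 1.**

(a) The cost $c(x,y_0,\mathbf y,\cdot)$ is lower semi-continuous on $\mathsf U$ for every $(x,y_0,\mathbf y)$.

(b) For almost every $w$, the law $\mathbb P(d\mathbf y\mid y_0=w)$ is dominated by a loosely coupled law $Q_w$.

No measurability or uniformity in $w$ is required of $Q_w$.

### A. Classes of Loosely Coupled Laws

For a set $I$ of pairs $(i,k)$, let $y_I$ be the corresponding family of measurements. Consider the condition
$$\sup\big\{\varrho(y_I;y_J\mid y_K):\ I,J,K\text{ finite and disjoint}\big\}<1.\tag{3}$$

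**Theorem 1.** The law $Q$ is loosely coupled in each of the following cases.

(i) Conditions (L2) and (3) hold.

(ii) The vectors $\mathbf y^k=(y_1^k,\dots,y_N^k)$ are independent, each has a law dominated by a product measure, and $\sup_{i,k}\varrho(y_i^k;y_{-i}^k)<1$.

(iii) The measurements (apart from padding) are real, and every finite family of them has a density $e^{-V}$ with $V\in C^2$ and $\alpha I\le\nabla^2V\le\beta I$. The constants $0<\alpha\le\beta$ do not depend on the family.

(iv) For some hidden variables $s^k$ in Borel spaces, $z^k=(s^k,y_1^k,\dots,y_N^k)$ is a Markov chain. Its initial and transition densities, with respect to products of $N+1$ probability measures, take values in a fixed interval $[\delta,1/\delta]$ with $\delta>0$.

Case (iv) needs a lemma. A *$\delta$-chain* is a law of $z=(z^1,\dots,z^n)$ whose density, with respect to a product $\nu_1\otimes\dots\otimes\nu_n$ of probability measures, is proportional to $\prod_kw_k(z^{k-1},z^k)$ with $\delta\le w_k\le1/\delta$. Here $z^0$ is a constant. If each $\nu_k$ is itself a product, then conditioning on some components of the $z^k$ gives a $\delta$-chain again. The proof of part (b) below follows the coupling method of [26].

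**Lemma 1.** There is $C=C(\delta)$ such that, for every $\delta$-chain and all bounded $g$ and $F$:

(a) $\sum_k\operatorname{Var}E[g\mid z^{k-1},z^k,z^{k+1}]\le C\operatorname{Var}g$.

(b) If $|F(z)-F(\tilde z)|\le d_k(z)$ whenever $\tilde z$ differs from $z$ only in place $k$, then $\operatorname{Var}F\le C\sum_kE\,d_k^2$.

*Proof.* Integrating $\prod_{j>k}w_j$ over $z^{>k}$ gives a function of $z^k$ whose values differ by a factor of at most $\delta^{-2}$. Hence $z$ is a Markov chain with transition densities in $[\eta,1/\eta]$, where $\eta=\delta^4$.

(a) Each transition kernel is at least $\eta^2$ times the law of the next state. It therefore contracts centered functions in $L^2$ by the factor $1-\eta^2$. Put $\psi_k=E[g\mid z^{k-1},z^k,z^{k+1}]-Eg$. For $k\ge j+2$,
$$|\langle\psi_j,\psi_k\rangle|\le(1-\eta^2)^{k-j-2}\|\psi_j\|\,\|\psi_k\|.$$
Thus $\|\sum_k\psi_k\|^2\le C\sum_k\|\psi_k\|^2$. Since $\sum_k\|\psi_k\|^2=\operatorname{Cov}(g,\sum_k\psi_k)$, the Cauchy–Schwarz inequality gives (a).

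(b) Let $\Delta_k=E[F|z^{\le k}]-E[F|z^{<k}]$. Construct a copy $\tilde z$ that agrees with $z$ before place $k$ and draws $\tilde z^k$ conditionally independently. After place $k$, use the Markovian coupling in which the chains merge with probability at least $\eta$ at each step and then stay together. Then $\Delta_k=E[F(z)-F(\tilde z)\mid z^{\le k}]$.

Put $\zeta_j=(\tilde z^{\le j},z^{>j})$. Telescoping gives
$$|F(z)-F(\tilde z)|\le\sum_{j\ge k}1_{\{z^j\ne\tilde z^j\}}\,d_j(\zeta_j).$$
The law of $\zeta_j$ is at most $\eta^{-2}$ times that of $z$. Also $P(z^j\ne\tilde z^j\mid z^{\le k})\le(1-\eta)^{j-k}$. By the conditional Cauchy–Schwarz inequality,
$$\|\Delta_k\|\le\eta^{-1}\sum_{j\ge k}(1-\eta)^{(j-k)/2}\|d_j\|.$$
Now use $\operatorname{Var}F=\sum_k\|\Delta_k\|^2$ and Young's convolution inequality. ∎

*Proof of Theorem 1.* (i) Let $\rho$ be the supremum in (3). Inequality (1) extends to infinite disjoint $I,J,K$. To see this, take $F$ depending on finitely many measurements, exhaust $J$ and $K$ by finite sets, and use martingale convergence; such $F$ are dense. This gives (L3). For a tail event $A$ it gives
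$$\operatorname{Var}1_A\le(1-\rho^2)^{-1}E\operatorname{Var}(1_A\mid\mathbf y^{\le M})\longrightarrow0,$$
which is (L1).

(ii) Condition (L1) is Kolmogorov's zero-one law, and (L2) is immediate. Given $(y_i^{>M},y_{-i}^{\le l})$, the pairs $(y_i^k,y_{-i}^k)$ remain independent. For $k\le l$ and for $k>M$, one member of the pair is constant. The other pairs keep their laws. Proposition 1 gives (L3).

(iii) We apply (i). Conditioning preserves the Hessian bounds, and a $d$-dimensional density satisfying them is at most $(\beta/2\pi)^{d/2}$. So the conditional density of $\mathbf y^{\le m}$, given finitely many later measurements, is bounded by a constant depending only on $m$. Hence $Q$ is at most a constant times the product of Lebesgue measure and the law of $\mathbf y^{>m}$. This gives (L2).

For (3) we use a covariance identity, as in the two-scale method of [25]. Condition on $y_K$, and let $e^{-V}$ be the resulting density of $(v,w)=(y_I,y_J)$. For bounded $g(w)$, put $G(v)=E[g|v]$. For a unit vector $e$ in the $v$ variables,
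$$\partial_eG=-\operatorname{Cov}(g,\partial_eV\mid v),\qquad\operatorname{Var}(\partial_eV\mid v)\le\beta^2/\alpha,$$
the inequality by Proposition 2. Thus $|\nabla G|^2\le(\beta^2/\alpha)\operatorname{Var}(g\mid v)$. A second use of Proposition 2 gives (2) with $C=\beta^2/\alpha^2$.

(iv) Again we apply (i). Given $z^{>m}$, the segment $z^{\le m}$ has a density with respect to the product reference measure. This gives (L2).

For (3), choose a horizon $n$ that covers $I,J,K$, and condition on $y_K$. We obtain a $\delta$-chain. Write its states as $(a^k,b^k)$, where $a=y_I$ and $b$ collects all remaining components. Given $a$, the law $\pi_a$ of $b$ is a $\delta$-chain. For bounded $g(b)$ put $G(a)=\int g\,d\pi_a$.

If $\tilde a$ differs from $a$ only in place $k$, then $d\pi_{\tilde a}/d\pi_a$ is a function of $(b^{k-1},b^k,b^{k+1})$ bounded by $\delta^{-8}$. The difference $G(\tilde a)-G(a)$ is the $\pi_a$-covariance of $g$ with this function. Therefore
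$$|G(\tilde a)-G(a)|\le d_k(a):=\delta^{-8}\big(\operatorname{Var}_{\pi_a}E_{\pi_a}[g\mid b^{k-1},b^k,b^{k+1}]\big)^{1/2}.$$
Lemma 1(a) gives $\sum_kd_k(a)^2\le\delta^{-16}C\operatorname{Var}(g\mid a)$. Lemma 1(b) then gives (2) with constant $\delta^{-16}C^2$. ∎

### B. Limits in the Space of Policies

In this subsection there is no common observation and each $\mathsf U_i$ is compact. The law $Q$ is loosely coupled, with marginals $Q_i$, and expectations are taken under $Q$.

Identify $\mathsf Y_i$, by a Borel injection, with a subset of $\mathbb D=\{0,1\}^{\mathbb N}$. Let $\mathcal F_i^m$ be the finite $\sigma$-field generated by the first $m$ binary digits. Identify a randomized policy $\lambda_i$ with the measure $Q_i(dy_i)\lambda_i(du_i|y_i)$. These measures form a compact subset $\Gamma_i$ of $\mathcal P(\mathbb D\times\mathsf U_i)$, on which the weak topology is the $w^*$-topology of [1].

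The kernel $\lambda_i(\cdot|y_i)$ can be chosen jointly Borel in $(\lambda_i,y_i)$, as the weak limit of its averages over the atoms of $\mathcal F_i^m$. For $\lambda\in\Gamma=\prod_i\Gamma_i$ put
$$Q_\lambda(d\mathbf y,d\mathbf u)=Q(d\mathbf y)\prod_i\lambda_i(du_i|y_i).$$

Finally, let
$$P_i^{m,M}=E[\,\cdot\mid\mathcal F_i^m\vee\sigma(y_i^{>M})].$$
The range of this projection increases with $m$ and decreases with $M$. The following lemma is the key step. Its point is that $m$ does not depend on $M$.

**Lemma 2.** Let $g_n$ be functions of $y_{-i}$ with $|g_n|\le1$, and let $G_n=E[g_n|y_i]$. For each $\varepsilon>0$ there are a subsequence and an integer $m$ such that, along the subsequence,
$$\limsup_n\|G_n-P_i^{m,M}G_n\|\le\varepsilon\qquad\text{for every }M.$$

*Proof.* Write $a=y_i$ and $b=y_{-i}$, and fix $\eta>0$. Put $h_n^l=E[g_n\mid a,b^{\le l}]$.

Pass to a subsequence along which $\lim_n\|h_n^l\|^2$ exists for every $l$. These limits increase with $l$ and are at most one. By orthogonality of martingale increments, we can fix $l$ such that
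$$\limsup_n\|h_n^r-h_n^l\|\le\eta\qquad\text{for all }r\ge l.\tag{4}$$
By monotonicity in $M$, it suffices to consider $M>l$.

*Step 1: $h_n^l$ is nearly a function of $(a^{>M},b)$.* Let $R$ be the product of the laws of $a^{\le M}$ and $(a^{>M},b)$. By (L2), $Q=pR$ for some density $p$. Put $p_r=E_R[p\mid a,b^{\le r}]$, so that $p_r\to p$ in $L^1(R)$.

Under $R$, the segment $a^{\le M}$ is independent of $(a^{>M},b)$. Hence $k_n^r=E_R[g_n\mid a,b^{\le r}]$ has a version that depends only on $(a^{>M},b^{\le r})$ and is bounded by one. Let $s=\operatorname{sign}(h_n^r-k_n^r)$. Both $s$ and $p_r$ are functions of $(a,b^{\le r})$, so
$$E|h_n^r-k_n^r|=\int s\,(g_n-k_n^r)\,p\,dR=\int s\,(g_n-k_n^r)(p-p_r)\,dR\le2\|p-p_r\|_{L^1(R)}.$$
This bound is uniform in $n$, and $|h_n^r-k_n^r|\le2$. Letting $r\to\infty$ and using (4), we obtain
$$\limsup_nE\operatorname{Var}(h_n^l\mid a^{>M},b)\le\eta^2.$$

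*Step 2: use of the correlation bound.* The function $h_n^l$ depends only on $(a,b^{\le l})$. Put $w_n=E[h_n^l\mid a^{>M},b^{\le l}]$, in a version bounded by one. By (L3) and (1),
$$\limsup_n\|h_n^l-w_n\|\le\eta(1-\rho^2)^{-1/2}.$$
Since $G_n=E[h_n^l|a]$, the same bound holds for $\limsup_n\|G_n-E[w_n|a]\|$.

*Step 3: choice of $m$.* Let $\nu$ be the law of $b^{\le l}$. By (L2), the pair $(a,b^{\le l})$ has a density $q$ with respect to $Q_i\otimes\nu$. Thus
$$E[w_n|a]=\int w_n(a^{>M},v)\,q(a,v)\,\nu(dv).$$
Let $q_m$ be the average of $q$, in its first variable, over the atoms of $\mathcal F_i^m$. Choose $m$ with $\|q-q_m\|_{L^1(Q_i\otimes\nu)}\le\eta^2$. This choice depends only on $l$ and $\eta$.

Replacing $q$ by $q_m$ in the integral gives a function in the range of $P_i^{m,M}$, bounded by one. It is within $\eta^2$ of $E[w_n|a]$ in $L^1$, hence within $\sqrt2\,\eta$ in $L^2$. Therefore
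$$\limsup_n\|G_n-P_i^{m,M}G_n\|\le\eta\big((1-\rho^2)^{-1/2}+\sqrt2\big).$$
Take $\eta$ small. ∎

The next theorem replaces the continuity theorem of [1]. The limit of a sequence of policies is now a probability measure on policies.

**Theorem 2.** For every sequence $\gamma^n\in\Gamma$ there are a subsequence and a measure $\Xi\in\mathcal P(\Gamma)$ such that
$$\lim_n\int h\,dQ_{\gamma^n}=\int_\Gamma\Big(\int h\,dQ_\lambda\Big)\Xi(d\lambda)\qquad\text{for all }h\in L^1(Q;C(\mathsf U)).\tag{5}$$

*Proof.* Consider the functions $h=\prod_i1_{B_i}(y_i)\psi_i(u_i)$, where $B_i\subset\mathbb D$ is clopen and $\psi_i$ lies in a countable dense subset of the unit ball of $C(\mathsf U_i)$. Their span is dense in $L^1(Q;C(\mathsf U))$, so it suffices to treat them. Put
$$f_i^n(y_i)=1_{B_i}(y_i)\int\psi_i\,d\gamma_i^n(\cdot|y_i),$$
and define $f_i^\lambda$ in the same way from $\lambda_i$. Then $\int h\,dQ_{\gamma^n}=E\prod_if_i^n$.

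*Step 1: choice of the tails.* Only countably many sequences $(f_i^n)_n$ occur. Pass to a subsequence such that, for each of them,
$$e_i(m,M)=\lim_n\|P_i^{m,M}f_i^n\|^2$$
exists for all $m$ and $M$. By monotonicity we may define $e_i(m)=\lim_Me_i(m,M)$ and $e_i(\infty)=\lim_me_i(m)\le1$. By a diagonal argument, choose $M_n\uparrow\infty$ so slowly that
$$\|P_i^{m,M_n}f_i^n\|^2\to e_i(m)$$
for every $m$ and each of the countably many sequences.

*Step 2: the remainder is invisible to the other agents.* We claim that for any functions $g_n(y_{-i})$ bounded by one,
$$\limsup_n\big|E[(f_i^n-P_i^{m,M_n}f_i^n)\,g_n]\big|\le(e_i(\infty)-e_i(m))^{1/2}.\tag{6}$$
Pass to a subsequence that realizes the upper limit. Apply Lemma 2 with $\varepsilon>0$ to get a further subsequence and an index $m'$, which we may take to be at least $m$. Fix $M$ and write $P'=P_i^{m',M}$. The expectation in (6) equals
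$$\langle f_i^n-P'f_i^n,\ G_n-P'G_n\rangle+\langle P'f_i^n-P_i^{m,M_n}f_i^n,\ G_n\rangle.$$
The first term has upper limit at most $\varepsilon$ in absolute value. Once $M_n\ge M$, the range of $P_i^{m,M_n}$ lies in that of $P'$. Hence
$$\|P'f_i^n-P_i^{m,M_n}f_i^n\|^2\to e_i(m',M)-e_i(m).$$
Letting $M\to\infty$ and then $\varepsilon\to0$ proves (6).

Now replace the factors $f_i^n$ one at a time. By (6),
$$\lim_{m\to\infty}\limsup_n\Big|E\prod_if_i^n-E\prod_iP_i^{m,M_n}f_i^n\Big|=0.\tag{7}$$

*Step 3: the measure $\Xi$.* Let $u_i^n$ be the action under $\gamma_i^n$. Let $\Lambda_i^n$ be the conditional law of $(y_i,u_i^n)$ given $y_i^{>M_n}$. Then $\Lambda^n=(\Lambda_i^n)_i$ is a random element of the compact metrizable space $\prod_i\mathcal P(\mathbb D\times\mathsf U_i)$. Along a further subsequence its law converges to some $\Xi$.

By (L1) and reverse martingale convergence, $\Lambda_i^n(A_i\times\mathsf U_i)\to Q_i(A_i)$ almost surely for every clopen $A_i$. Hence $\Xi(\Gamma)=1$.

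On an atom $A_i$ of $\mathcal F_i^m$ we have $P_i^{m,M_n}f_i^n=r_{A_i}(\Lambda_i^n)$, where
$$r_{A_i}(\lambda_i)=\frac{1}{\lambda_i(A_i\times\mathsf U_i)}\int1_{A_i\cap B_i}\,\psi_i\,d\lambda_i,\qquad0/0=0.$$
These ratios are bounded by one, and $r_{A_i}(\Lambda_i^n)$ is a function of $\mathbf y^{>M_n}$. Summing over the products $A=A_1\times\dots\times A_N$ of atoms with $Q(A)>0$ gives
$$E\prod_iP_i^{m,M_n}f_i^n=\sum_AE\Big[Q(A\mid\mathbf y^{>M_n})\prod_ir_{A_i}(\Lambda_i^n)\Big].$$
By (L1), $Q(A\mid\mathbf y^{>M_n})\to Q(A)$ almost surely. Each $r_{A_i}$ is continuous at every point of $\Gamma_i$, since $Q_i(A_i)>0$. So the sum converges to
$$\int\sum_AQ(A)\prod_ir_{A_i}(\lambda_i)\,\Xi(d\lambda)=\int E\prod_iE[f_i^\lambda\mid\mathcal F_i^m]\ \Xi(d\lambda).$$
As $m\to\infty$, this tends to $\int E\prod_if_i^\lambda\,\Xi(d\lambda)$ by martingale convergence and bounded convergence. Together with (7), this proves (5). ∎

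### C. Existence of Team-Optimal Policies

We return to Borel action spaces and allow a common observation.

**Assumption 2.** There are randomized policies $\gamma^n$ with $J(\gamma^n)\to J^*$ under which the laws of $\mathbf u$ form a tight family.

This holds if $\mathsf U$ is compact. It also holds if $J^*<\infty$ and $c\ge\phi(\mathbf u)$ for some $\phi\ge0$ with compact sublevel sets.

**Theorem 3.** A static team satisfying Assumptions 1 and 2 has an optimal deterministic policy.

*Proof.* We may assume $J^*<\infty$.

*Step 1: no common observation.* Let $p=d\mathbb P_{\mathbf y}/dQ$, with $Q$ loosely coupled. Embed each $\mathsf U_i$ as a Borel subset of a compact metric space $\bar{\mathsf U}_i$, and let $d$ be a metric on $\bar{\mathsf U}=\prod_i\bar{\mathsf U}_i$. Apply Theorem 2, with these action spaces, to the sequence in Assumption 2. Put
$$\mathbb P_\Xi(dx,d\mathbf y,d\mathbf u)=\int\mathbb P(dx,d\mathbf y)\prod_i\lambda_i(du_i|y_i)\ \Xi(d\lambda).$$

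Taking $h=p(\mathbf y)\psi(\mathbf u)$ in (5) shows that the laws of $\mathbf u$ converge weakly on $\bar{\mathsf U}$ to its law under $\mathbb P_\Xi$. Tightness and the portmanteau theorem give $\mathbb P_\Xi(\mathbf u\in\mathsf U)=1$.

For $r\in\mathbb N$ and $\mathbf u\in\bar{\mathsf U}$ define
$$c_r(x,\mathbf y,\mathbf u)=\inf_{\mathbf v\in\mathsf U}\big\{\min(c(x,\mathbf y,\mathbf v),r)+r\,d(\mathbf u,\mathbf v)\big\}.$$
This function is bounded and Lipschitz in $\mathbf u$. It is universally measurable in $(x,\mathbf y)$ by Proposition 3, so it agrees with a Borel function outside a $\mathbb P$-null set of $(x,\mathbf y)$. By Assumption 1(a), $c_r\uparrow c$ for $\mathbf u\in\mathsf U$.

Apply (5) to $h=p(\mathbf y)\int c_r(x,\mathbf y,\mathbf u)\,\mathbb P(dx|\mathbf y)$. This gives $\int c_r\,d\mathbb P_\Xi\le J^*$. By monotone convergence, $\int c\,d\mathbb P_\Xi\le J^*$.

Realize $\lambda_i(\cdot|y_i)$ as the law of a Borel function $F_i(\lambda_i,y_i,\omega_i)$, where the $\omega_i$ are independent and uniform on $[0,1]$. For almost every $(\lambda,\omega)$, the maps $F_i(\lambda_i,\cdot,\omega_i)$ take values in $\mathsf U_i$ almost surely. After a change on null sets they form a deterministic policy. Each of these policies costs at least $J^*$, and their average cost is at most $J^*$. So almost all of them are optimal.

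*Step 2: common observation.* We first parametrize policies. Let $\Theta_i=\prod_m\mathsf U_i^{\{0,1\}^m}$, a Borel space. For $\theta_i=(\theta_{i,m})_m\in\Theta_i$ put
$$\gamma_{\theta_i}(y_i)=\lim_m\theta_{i,m}(\text{first }m\text{ digits of }y_i)$$
if the limit exists in $\mathsf U_i$, and use a fixed action otherwise. This map is jointly Borel. Under any given law on $\mathsf Y_i$, every Borel policy equals some $\gamma_{\theta_i}$ almost surely. Indeed, it is a limit in probability of functions of finitely many digits, and a subsequence converges almost surely.

Let $j(w,\theta)$ be the conditional expected cost of $(\gamma_{\theta_i})_i$ given $y_0=w$. Then $j$ is Borel, and $j^*(w)=\inf_\theta j(w,\theta)$ is the optimal cost of the conditional team. Proposition 3 gives $J^*=E\,j^*(y_0)$.

The conditional costs of $\gamma^n$ are at least $j^*(w)$, and their means tend to $J^*$. Along a subsequence they therefore converge to $j^*(w)$ for almost every $w$. Choose compact sets $K_l\subset\mathsf U$ with $\sup_nP(\mathbf u^n\notin K_l)\le4^{-l}$, and put
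$$\tau_n(w)=\sum_{l\ge1}2^lP(\mathbf u^n\notin K_l\mid y_0=w).$$
Since $E\tau_n\le1$, Fatou's lemma gives $\liminf_n\tau_n(w)<\infty$ almost surely. So almost every conditional team has a tight minimizing sequence.

By Step 1, the infimum $j^*(w)$ is attained for almost every $w$. Proposition 3 gives an optimal selection $\theta(w)$, which we make Borel by changing it on a null set. The policy $u_i=\gamma_{\theta_i(y_0)}(y_i)$ is optimal. ∎

**Remark 1.** In [1] the observations are dominated by a product $\mu_1\otimes\dots\otimes\mu_N$. This product is loosely coupled when each $y_i$ is regarded as one measurement. The tightness assumed there under the $\mu_i$ implies Assumption 2, by absolute continuity. So Theorem 3 contains the main theorem of [1]. The inclusion is strict, since the example of Section I falls under Theorem 1(iv).

## IV. Necessity of a Correlation Bound

**Definition 3.** A law of the observations has the *existence property* if every static team with that law, with compact action spaces and a cost satisfying Assumption 1(a), has an optimal policy.

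By Theorem 3, Assumption 1(b) implies the existence property. In this section $y_i$ denotes the entire observation of Agent $i$, including any common part. The counterexamples use only the circle $\mathbb T\subset\mathbb C$, or a two-point set, as action space, and their costs are continuous.

**Theorem 4.** Let $N=2$, and let $(y_1^k,y_2^k)_{k\in\mathbb Z}$ be stationary and ergodic. Let $\mathcal K$ be the intersection of the completed $\sigma$-fields of $y_1$ and $y_2$. If the existence property holds, then $\varrho(y_1;y_2\mid\mathcal K)<1$.

*Proof.* The $\mathbb T$-valued functions of $y_1$, of $y_2$ and of $\mathbf y$ form three Polish groups under the $L^2$ metric. The map $(\gamma_1,\gamma_2)\mapsto\gamma_1\bar\gamma_2$ is a continuous homomorphism.

Its image is closed. Indeed, if $x$ lies in the closure, the team with cost $|x-u_1\bar u_2|^2$ has $J^*=0$, and an optimal policy puts $x$ in the image. The kernel consists of the pairs $(\kappa,\kappa)$ with $\kappa$ measurable with respect to $\mathcal K$.

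By Proposition 4 there is $\delta>0$ such that $\|\gamma_1-\gamma_2\|<\delta$ implies $\operatorname{dist}(\gamma_1,L^2(\mathcal K))\le1/8$. This distance never exceeds one. Hence all $\mathbb T$-valued $\gamma_1,\gamma_2$ satisfy
$$\operatorname{dist}(\gamma_1,L^2(\mathcal K))^2\le\tfrac1{64}+\delta^{-2}\|\gamma_1-\gamma_2\|^2.\tag{8}$$

Let $f(y_1)$ be real and bounded, with $\|f\|=1$ and $E[f|\mathcal K]=0$. Put $g=E[f|y_2]$. Let $T$ be the shift and let $\sigma_k$ be independent fair signs. Define
$$F=n^{-1/2}\sum_{k=1}^n\sigma_k\,f\circ T^k,\qquad G=n^{-1/2}\sum_{k=1}^n\sigma_k\,g\circ T^k.$$
With norms averaged over the signs as well, $\|F\|=1$ and $\|F-G\|=\|f-g\|$. By the ergodic theorem, for large $n$,
$$\|F^2\|^2\le3E\Big(\frac1n\sum_{k=1}^nf^2\circ T^k\Big)^2\le4.$$
The shift preserves $\mathcal K$, so $E[F|\mathcal K]=0$ for every choice of signs.

Take $\gamma_1=e^{\mathrm iF/2}$ and $\gamma_2=e^{\mathrm iG/2}$. Since $|\gamma_1-1-\mathrm iF/2|\le F^2/8$, the root mean square over the signs of $\operatorname{dist}(\gamma_1,L^2(\mathcal K))$ is at least $\frac12-\frac14$. Averaging (8) gives
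$$\frac1{16}\le\frac1{64}+\frac{\|f-g\|^2}{4\delta^2}.$$
Thus $\|g\|^2=1-\|f-g\|^2\le1-3\delta^2/16$. Such $f$ are dense among the unit vectors of $L^2(y_1)$ orthogonal to $L^2(\mathcal K)$, and the claim follows. ∎

**Theorem 5.** Let $N=2$, and let $(y_1^k,y_2^k)_k$ be an infinite i.i.d. sequence whose one-letter law is dominated by a product measure. Let $\mathcal K_1$ be the intersection of the completed $\sigma$-fields of $y_1^1$ and $y_2^1$. The existence property holds if and only if $\varrho(y_1^1;y_2^1\mid\mathcal K_1)<1$. In particular, it always holds for finite alphabets.

*Proof.* For necessity, index the sequence by $\mathbb Z$. If $\kappa\in L^2(\mathcal K)$, independence gives
$$E[\kappa\mid y_1^1,y_2^1]=E[\kappa\mid y_1^1]=E[\kappa\mid y_2^1],$$
so this function is $\mathcal K_1$-measurable. A function of the first pair that is orthogonal to $L^2(\mathcal K_1)$ is therefore orthogonal to $L^2(\mathcal K)$. Hence $\varrho(y_1^1;y_2^1\mid\mathcal K_1)\le\varrho(y_1;y_2\mid\mathcal K)$, and Theorem 4 applies.

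For sufficiency, note that $\mathcal K_1$ is generated, up to null sets, by a real variable $w^1=\phi_1(y_1^1)=\phi_2(y_2^1)$. The law of $(w^1,w^1)$ lives on the diagonal and is dominated by a product measure. So $w^1$ is discrete. Both agents know $y_0=(\phi_1(y_1^k))_k$. Given $y_0$, the pairs are independent, their laws are dominated by products, and their maximal correlations are at most $\varrho(y_1^1;y_2^1\mid\mathcal K_1)$. Apply Theorems 1(ii) and 3.

For finite alphabets the supremum in Definition 1 is attained. The value one would give a nonzero $\mathcal K_1$-measurable function orthogonal to $L^2(\mathcal K_1)$, which is impossible. ∎

The Gaussian case needs no stationarity. Let $H_1,\dots,H_N$ be closed subspaces of a separable Hilbert space $H$ of centered jointly Gaussian variables. Agent $i$ observes an orthonormal basis $y_i$ of $H_i$. Put $H_0=\bigcap_iH_i$.

**Theorem 6.** The existence property implies that $H_1+\dots+H_N$ is closed. The converse holds if the subspaces $H_i\ominus H_0$ are linearly independent. In particular, for two agents the existence property holds if and only if $H_1+H_2$ is closed.

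*Proof.* Suppose that $\xi$ lies in the closure of the sum but not in the sum. Take $x=e^{\mathrm i\xi}$, actions in $\mathbb T$, and cost $|x-\prod_iu_i|^2$. Then $J^*=0$. An optimal policy would satisfy $e^{\mathrm i\xi}=\prod_i\gamma_i(y_i)$ almost surely.

Let $\Pi_i$ be the orthogonal projection onto $H_i$. No bound $|\langle\xi,h\rangle|^2\le C\sum_i\|\Pi_ih\|^2$ can hold for all $h\in H$, since the Riesz representation theorem would then place $\xi$ in the sum. So there are $h_n$ with $\langle\xi,h_n\rangle=\pi$ and $\Pi_ih_n\to0$ for every $i$.

Tilt the probability by the positive density $\exp(h_n-\|h_n\|^2/2)$. This shifts $\xi$ by $\pi$, and shifts $y_i$ by the coordinate vector $t_{i,n}$ of $\Pi_ih_n$. It preserves almost sure identities, so
$$-e^{\mathrm i\xi}=\prod_i\gamma_i(y_i+t_{i,n})\qquad\text{almost surely}.$$
Since $t_{i,n}\to0$ in $\ell^2$, the law of $y_i+t_{i,n}$ tends to that of $y_i$ in total variation. Approximating $\gamma_i$ by bounded continuous functions of finitely many coordinates shows that $\gamma_i(y_i+t_{i,n})\to\gamma_i(y_i)$ in $L^1$. Hence $-e^{\mathrm i\xi}=e^{\mathrm i\xi}$, a contradiction.

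Conversely, suppose that the sum is closed and the spaces $H_i\ominus H_0$ are linearly independent. Addition maps $\bigoplus_i(H_i\ominus H_0)$ bijectively onto the closed space $(\sum_iH_i)\ominus H_0$, so it is bounded below. Choose orthonormal bases of the spaces $H_i\ominus H_0$ as the private records. Their finite covariance matrices have spectra in a fixed compact subinterval of $(0,\infty)$, so Theorem 1(iii) applies. A basis $y_0$ of $H_0$ is independent of these records, and Theorem 3 gives the existence property.

For $N=2$ the linear independence is automatic. ∎

**Remark 2.** An unconditional correlation bound does not suffice in general. Let $x$ be uniform on $\{0,1\}$. Given $x$, let $(y_1^k,y_2^k)$ be i.i.d. pairs of fair signs with correlation $x/2$. Then $\varrho(y_1;y_2)=1/4$. Take $u_i\in\{\pm1\}$ and
$$c=2-u_1u_2\Big[x-(1-x)\Big(1+\sum_{k\ge1}2^{-k-1}y_1^ky_2^k\Big)\Big].$$
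In terms of Walsh coefficients,
$$J=2-\tfrac12\sum_Sa_S\,\hat\gamma_1(S)\,\hat\gamma_2(S),$$
where $a_\emptyset=0$, $a_{\{k\}}=\frac12-2^{-k-1}$, and $a_S=2^{-|S|}$ for $|S|\ge2$. Every $a_S$ lies in $[0,\frac12)$, so $J>7/4$ for every policy. The policies $u_i=y_i^k$ approach $7/4$. Thus there is no optimal policy.

If each $y_i$ is regarded as a single measurement, this law satisfies (L1) and (L3). If each sign is instead listed infinitely often, it satisfies (L2) and (L3). Independent Gaussian pairs with correlations increasing strictly to one satisfy (L1) and (L2), and they lack the existence property by Theorem 6. So none of (L1)–(L3) can be dropped.

## V. Existence of Optimal Policies for Dynamic Teams

We use Witsenhausen's static reduction [4]. The observations need not be independent under the reference law.

**Assumption 3.** The cost satisfies Assumption 1(a). There are stochastic kernels $\tilde W_i$ and Borel functions $f_i$ with values in $[0,\infty)$, lower semi-continuous in the actions, such that
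$$W_i(dy_i\mid x,y_0,\mathbf y_{<i},\mathbf u_{<i})=f_i(x,y_0,\mathbf y_{\le i},\mathbf u_{<i})\,\tilde W_i(dy_i\mid x,y_0,\mathbf y_{<i}).$$
The law $\tilde{\mathbb P}$ of $(x,y_0,\mathbf y)$ generated by the $\tilde W_i$ satisfies Assumption 1(b). Some minimizing sequence has tight action laws under $\tilde{\mathbb P}$.

**Theorem 7.** A dynamic team satisfying Assumption 3 has an optimal deterministic policy.

*Proof.* For every policy, $J(\gamma)=\tilde E[c\prod_if_i]$. With the convention $0\cdot\infty=0$, a product of nonnegative lower semi-continuous functions is lower semi-continuous. So Theorem 3 applies to the static team with law $\tilde{\mathbb P}$ and cost $c\prod_if_i$. ∎

## VI. The Gaussian Relay Channel with Side Information

Let $x$ be real with $Ex^2<\infty$, and put $u_0=x$. Agent $i$ receives $r_i=u_{i-1}+v_i$ and a side record $s_i$, and chooses $u_i\in\mathbb R$. The $v_i$ are independent standard Gaussian variables, independent of $(x,s_1,\dots,s_N)$. The side records may depend on $x$ in any way. The cost is
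$$c=(u_N-x)^2+\sum_{i<N}l_iu_i^2,\qquad l_i>0.$$
With Gaussian $x$ and no side records, this is the relay problem of [1].

**Theorem 8.** If the law of $(s_1,\dots,s_N)$ is loosely coupled, then an optimal deterministic policy exists.

For example, the $s_i$ may be records of a hidden Markov source as in Theorem 1(iv), and $x$ may be any square-integrable function of the hidden path.

*Proof.* Under $\tilde{\mathbb P}$, let the $r_i$ be independent standard Gaussian variables, independent of $(x,s_1,\dots,s_N)$. Then $f_i=\exp(r_iu_{i-1}-u_{i-1}^2/2)$. Attach $r_i$ to the first measurement of $s_i$. The resulting law satisfies (L1) and (L2), and it satisfies (L3) by Proposition 1.

It remains to check tightness. Since $J^*\le Ex^2$, some minimizing sequence has bounded second moments $Eu_i^2$ under the true laws $\mathbb P^\gamma$. Suppose that $u_0,\dots,u_{i-1}$ are tight under $\tilde{\mathbb P}$, which holds for $i=1$. Put $L_i=\prod_{j\le i}f_j$. Then $\log L_i$ is tight under $\tilde{\mathbb P}$, and for all $\eta,R>0$,
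$$\tilde{\mathbb P}(|u_i|>R)\le\tilde{\mathbb P}(L_i<\eta)+\eta^{-1}\mathbb P^\gamma(|u_i|>R).$$
Choosing $\eta$ small and then $R$ large shows that $u_i$ is tight. By induction Assumption 3 holds, and Theorem 7 applies. ∎

## VII. Conclusion

For costs that are lower semi-continuous in the actions and have a tight minimizing sequence, domination by a product measure can be weakened to domination by a loosely coupled law. This gives optimal policies for infinite records that are neither Gaussian nor memoryless. For two agents with stationary ergodic records, a maximal correlation bound is necessary. For two agents in the Gaussian and the dominated i.i.d. cases, the necessary and sufficient conditions coincide.

We have not closed the gap between the two conditions for general ergodic sources. The existence theorem also does not cover continuous measurements that are shared exactly by some, but not all, of the agents.
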